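# Ziv Meets Discrepancy: The Cost of Certifying Native Floating-Point Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer matrix product can be proved with a few committed values per output. For the floating-point product that hardware computes, the known constraint systems record every rounding, and it has been open whether an algebraic identity can replace this record. We answer the question, without complexity assumptions, for per-output constraint systems of bounded degree that encode activations entry by entry. For sequential round-to-nearest-even accumulation of length $k$, the witness length plus the width of the certified interval, in units in the last place, is $\Omega(k)$. This holds on random operands whenever ties have constant frequency, over every field, and after arbitrary preprocessing of the weights. It extends to tensor cores with guard bits when the degree is below their block size. The bound is tight: three sums certify width $O(k)$, a factor $\sqrt k$ below the order-agnostic bound. Accumulators with neither ties-to-even nor guard bits behave differently, and their exact result on random operands has a witness of $\tilde O(\sqrt k)$ bits. In the worst case, every summation order needs $\Omega(1)$ witness bits per rounding.

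**Index Terms:** Verifiable machine learning, floating-point arithmetic, arithmetization, rounding error analysis, multiparty communication, lower bounds.

## I. Introduction

Proofs of machine-learning computations rely on the checks of Freivalds [2] and Thaler [3], which verify a matrix product without recording its partial sums. Native kernels round those partial sums, and their arithmetizations spend a gadget on each operation [5], [6]. Peigné-Lefebvre et al. [4] ask, as their problem OP-1, for an algebraic reduction that verifies floating-point matrix multiplication.

Khodaiemehr, Bagheri and Feng [1] recover the efficiency of integer proofs by switching to the correctly rounded product, which deployed kernels do not compute. They leave open whether the switch is necessary, since they have no lower bound for a kernel that rounds sequentially. They also try to connect the two semantics by Ziv's rounding test [14], but their error bound leaves up to 99.7% of the entries of a GPT-2 product undecided. They name a certifiable order-specific bound as the main open problem for native kernels.

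We treat the two questions as one. A certificate for an output entry consists of a witness and of equations linking it to the operands, and it proves that the native result lies in an interval. A trace gives a long witness and a single point. An error bound gives a short witness and a wide interval. For equations of bounded degree, inner dimension $k$ and random operands with a constant frequency of ties, we prove

$$
\mathbb E[\text{witness bits}]+\mathbb E[\text{interval width in ulps}]=\Omega(k),
$$

where an ulp is a unit in the last place. Up to a constant factor, each rounding has to be paid for in the witness or in the error bound. Probabilistic analysis predicts that errors of rounding to nearest cancel down to about $\sqrt k$ ulps [27], but no short certificate of this kind can show that they did.

The proof has three parts. Between two ties, ties-to-even computes a parity of low-order bits, and so does the last truncation in a tensor core with guard bits. Random operands contain $\Omega(k)$ independent parities of this kind. Finally, a dense set defined by low-degree equations cannot keep their sum from rising by $\Omega(k)$. Table I summarizes the results.

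**Table I. Contributions.** Here $\delta$ is the degree, $h$ the tensor-core block size and $t$ the accumulator precision. Tildes hide polynomials in the word length. All rows but the last concern random operands with constant tie frequency.

| kernel | certified claim | witness bits per output | where |
|---|---|---|---|
| ties-to-even; guard bits with $\delta<h$ | exact value, or width $o(k)$ | $\Omega(k)$ | Theorem 1 |
| the same | value rounded to $\pi'$ bits | $\tilde\Theta(1+k\min(1,k2^{\pi'-t}))$ | Corollary 1 |
| every chain kernel | width $O(k)$ | $\tilde O(1)$ | Theorem 3 |
| other IEEE modes; no guard bits; guard bits with $\delta=h$ | exact value | $\tilde O(\sqrt k)$ | Theorem 4 |
| every tree of $n$ roundings, worst case | exact value | $\Omega(n)$ | Theorem 2 |

*Scope and limitations.* (i) The unconditional bounds concern the model of Definition 3. It does not amortize witnesses across outputs, and it excludes circuits of unbounded depth and sampling verifiers that may reject honest provers. Theorem 5 covers arbitrary protocols, but only as a worst-case reduction from formula satisfiability. (ii) The results are asymptotic. The constants decay exponentially in the degree, and we claim no numerical bound at current model sizes. (iii) Independent operands are a model of real data; we report no experiments. (iv) Theorem 4 bounds witness length, not prover time.

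## II. Preliminaries

Fix one output entry, with activations $a=(a_1,\dots,a_k)$ and weights $b=(b_1,\dots,b_k)$. Put $p_l=a_lb_l$ and $S_l=p_1+\dots+p_l$. Brackets $[\cdot]$ around a condition denote its indicator.

### A. Native Kernels

Accumulators have $t$ significand bits, $u=2^{-t}$, and there is no overflow or underflow. Products are exact. Write $\operatorname{ex}(x)=\lfloor\log_2|x|\rfloor$, with $\operatorname{ex}(0)=-\infty$.

**Definition 1 (Chain kernels).** A chain kernel starts from $\hat s_0=0$, consumes $h$ consecutive products in each of $R=k/h$ steps, and returns $\hat s=\hat s_R$.

- A *scalar* kernel has $h=1$. It rounds $\hat s_{r-1}+p_r$ in one of the five IEEE modes.
- A *fused* kernel has $g\ge0$ guard bits. Let $f$ be the maximum of $\operatorname{ex}(\hat s_{r-1})$ and the numbers $\operatorname{ex}(a_l)+\operatorname{ex}(b_l)$ of the step. The accumulator and the $h$ products are truncated toward zero to multiples of $2^{f+1-t-g}$. They are added exactly, and the sum is truncated to $t$ bits.

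Fused kernels describe NVIDIA tensor cores on 16-bit operands with binary32 accumulation. The pair $(h,g)$ is $(4,0)$ on the V100, $(8,1)$ on the A100 and $(16,2)$ on the H100 [7], [8].

### B. Typical Operands

Let $2^e\le\sqrt k<2^{e+1}$. Let $U=2^{e+1-t}$ be the ulp of the binade $[2^e,2^{e+1})$, which is the scale of a sum of $k$ centred terms. Call a product $p$ *even*, *odd* or a *tie* if $p/U$ lies in $2\mathbb Z$, $2\mathbb Z+1$ or $\mathbb Z+\frac12$, respectively.

**Definition 2 (Typical operands).** Fix $\kappa\in(0,1]$. The operands are *typical with tie frequency $q$* if the pairs $(a_l,b_l)$ are independent and identically distributed, and:

1. $a_1,b_1\in[-1,1]\cap2^{-H}\mathbb Z$, $\mathbb Ep_1=0$ and $\mathbb Ep_1^2\ge\kappa$;
2. $p_1$ is a tie with probability $q$;
3. $\mathbb E\min_X\Pr[p_1\in X\mid b_1]\ge\kappa q$, where $X$ ranges over the three classes.

The *word length* is $L=H+t$.

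In statements about typical operands, $c$ is a small positive constant and $C$ a large one. These and all implied constants depend only on $\kappa,h,g$ and the locality $\delta$ defined below. We assume there that $k\ge C$ and $ku\le c\le1/64$.

**Proposition 1 (Rounded random numbers are typical).** Draw all operands independently from a fixed symmetric density on $[-1,1]$ that is bounded above and away from zero. Round them to $\pi\le t$ bits, and flush magnitudes below $2^{-2t}$ to zero. If $j:=e+1+2\pi-t\le\pi-2$, the operands are typical, with $\kappa$ depending only on the density, $L=O(t)$, and
$$q=\Theta\bigl((1+|j|)2^{-|j|}\bigr).$$

The proof is in Section S-I.A. Uniform and truncated Gaussian operands qualify. For bf16 operands and binary32 accumulation, $|j|\le2$ throughout $2^{10}\le k<2^{20}$. Constant $q$ is therefore the asymptotic regime that corresponds to deployed arithmetic.

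### C. Certificates

A set of vectors $a$ is *$\delta$-local* if it is the solution set of an equation
$$
\sum_{|J|\le\delta}\varphi_J(a_J)=0 .
$$
Here $J$ ranges over sets of coordinates, and the $\varphi_J$ are arbitrary functions into an abelian group. Product groups show that any intersection of $\delta$-local sets is $\delta$-local.

**Definition 3 (Certificate system).** A *$\delta$-local certificate system* assigns to each weight vector $b$ and each bit string $\sigma$ a $\delta$-local set $V_{b,\sigma}$ and an interval $I_{b,\sigma}$, such that
$$a\in V_{b,\sigma}\ \Longrightarrow\ \hat s(a,b)\in I_{b,\sigma}.$$
The witness $\sigma$ is *accepted* on $(a,b)$ if $a\in V_{b,\sigma}$. Its *width* is the length of $I_{b,\sigma}$ divided by $U$. It is *exact* if the interval is a point.

Each activation may be encoded by limbs, exponent indicators or a full one-hot vector. Any number of equations of degree $\delta$ in these encodings is allowed, over any mixture of rings, as are lookups involving up to $\delta$ activations. The dependence on the witness and the weights is unrestricted. A verifier that picks a random local test and always accepts honest witnesses is also covered, by imposing all of its tests at once.

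Trace arithmetizations are 1-local. So is the constraint system of [1] for the correctly rounded product: its bucket sums are sums over $l$, and its rounding gadget does not read the activations.

## III. Local Sets Have No Heavy Top

For $f:\{0,1\}^D\to\mathbb Z$ put $\Delta(f)=\sum_x(-1)^{|x|}f(x)$. This is non-zero for AND, for parity and for the complement of parity.

**Lemma 1 (Top levels).** Let $D=\delta+1\ge2$, and let $f_1,\dots,f_m:\{0,1\}^D\to\mathbb Z$ satisfy $\Delta(f_j)\ne0$. For uniform $x=(x_1,\dots,x_m)\in(\{0,1\}^D)^m$ put $N(x)=\sum_jf_j(x_j)$. Let $V\subseteq\{0,1\}^{Dm}$ be non-empty and $\delta$-local, and let $N^*=\max_VN$. Then for every $w\ge0$,
$$
\Pr[x\in V,\ N(x)\ge N^*-w]\le2^w\exp(-m/2^{2D+1}).
$$

*Proof.* Let $V=\{\Phi=0\}$ with $\Phi=\sum_J\varphi_J$. The values of the $\varphi_J$ generate a finitely generated abelian group. Pass to a finite quotient in which no non-zero value of $\Phi$ vanishes. Then $1_V$ is the average of $\chi(\Phi)$ over the characters $\chi$ of this quotient.

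Let $X_d$ consist of the $d$-th bit of every block. Each $J$ misses one of $X_1,\dots,X_D$. Hence $\chi(\Phi)$ is a product of $D$ functions of modulus one, the $d$-th of which does not depend on $X_d$. Applying Cauchy–Schwarz once for each $d$ removes these functions [9], [10]. For real $\alpha$ this gives
$$
\bigl|\mathbb E\,\chi(\Phi)\exp(\mathrm i\alpha N)\bigr|^{2^D}\le
\mathbb E\exp\Bigl(\mathrm i\alpha\sum_{\epsilon\in\{0,1\}^D}(-1)^{|\epsilon|}N(X_1^{\epsilon_1},\dots,X_D^{\epsilon_D})\Bigr),
$$
where $X_d^0,X_d^1$ are independent copies of $X_d$.

Block $j$ contributes zero to the alternating sum unless its two copies differ in all $D$ bits. That event has probability $2^{-D}$. On it the contribution is $\pm\Delta_j$ with a uniform sign, where $\Delta_j=|\Delta(f_j)|\ge1$. The right side therefore equals $\prod_j\bigl(1-2^{-D}(1-\cos\Delta_j\alpha)\bigr)$.

Since $N\le N^*$ on $V$, the function $F(z)=\mathbb E[1_V\,z^{N^*-N}]$ is a polynomial. Averaging over $\chi$ gives
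$$
|F(\exp(\mathrm i\alpha))|\le\exp\Bigl(-4^{-D}\sum_j(1-\cos\Delta_j\alpha)\Bigr).
$$
So the entire function $F(z)\exp\bigl(4^{-D}\sum_j(1-z^{\Delta_j})\bigr)$ has modulus at most one on the unit circle. By the maximum principle the same holds at $z=\frac12$, whence $F(\frac12)\le\exp(-m/2^{2D+1})$. The probability in the statement is at most $2^wF(\frac12)$. ∎

## IV. Lower Bounds

### A. Typical Operands

Define $K$ in the following two cases.

- For the scalar ties-to-even kernel and any $\delta\ge1$, put $K=qk$.
- For a fused kernel with $g\ge1$ and $1\le\delta<h$, put $K=q^{\delta+1}k$.

**Theorem 1 (Bits plus ulps).** Let the operands be typical with $K\ge CL\sqrt k$. There is an event $G$ of probability at least $c$, on which $\hat s\in[2^e,2^{e+1})$, with the following property. For every $\delta$-local certificate system, the probability that $G$ holds and some accepted witness satisfies
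$$
|\sigma|\le cK\qquad\text{and}\qquad\sup I_{b,\sigma}\le\hat s+cKU
$$
is at most $\exp(-cK)$. Consequently, any choice of an accepted witness for each input has
$$\mathbb E\bigl[|\sigma|+\operatorname{width}(\sigma)\bigr]=\Omega(K).$$

*Proof outline.* With constant probability the last $\Omega(k)$ additions stay in one binade. We restrict the input to a Boolean cube on which the result is a linear statistic plus a sum of $\Omega(K)$ parities. Fixing $O(\sqrt k)$ linear statistics then leaves a local set to which Lemma 1 applies. Details are in Section S-I.B. ∎

The theorem constrains the upper endpoint alone, which Corollary 1 will need. When $q$ is constant, it rules out short exact witnesses for A100 accumulation up to degree 7 and for H100 accumulation up to degree 15.

### B. Every Summation Order

A *tree kernel* is a binary tree with $n$ leaves. The products are partitioned into non-empty sets, one per leaf, and each leaf holds the exact sum of its set. Each inner node rounds the sum of its two children in a fixed IEEE mode. Sequential, pairwise and blocked summation are examples.

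The next lemma turns the extraction step of accurate summation [13] into a threshold gate.

**Lemma 2 (Threshold).** Let $\Lambda$ be a power of two and $M=3\cdot2^{t-2}\Lambda$. Put $\tau=\Lambda/2$ for the nearest modes, $\tau=\Lambda$ for rounding down or toward zero, and $\tau=0$ for rounding up. If $s\in\Lambda\mathbb Z$, $|s|\le(2^{t-2}-2)\Lambda$ and $0<|x-\tau|<\Lambda$, then $M+s+x$ rounds to $M+s+\Lambda[x>\tau]$.

*Proof.* The sum lies in $[2^{t-1}\Lambda,2^t\Lambda]$, where the representable numbers are the multiples of $\Lambda$. Offsets in $(\tau-\Lambda,\tau)$ round to $0$, and offsets in $(\tau,\tau+\Lambda)$ round to $\Lambda$. ∎

**Theorem 2 (All orders).** Fix a tree kernel with $n\le2^{t-2}$ leaves. A $\delta$-local system with an exact witness for every input needs, on some input, at least
$$\frac{n}{64(\delta+2)4^\delta}-2$$
witness bits. This holds even if all weights equal $1$ and the activations take five fixed values. For $t=24$ and $\delta<64$ these values are bf16 numbers.

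*Proof outline.* We cut the tree into $\Omega(n/\delta)$ pieces. By Lemma 2, each piece can add the AND of $\delta+1$ bits to the result, and Lemma 1 applies with $w=0$. Details are in Section S-I.C. ∎

The $n$ leaf sums form a 1-local exact witness, so the bound is tight up to their word length. Among tree kernels, then, few committed bits per output force few roundings. The single rounding chosen in [1] is the extreme case.

## V. Upper Bounds

### A. An Optimal Order-Specific Error Bound

Let $\ell=\lceil\sqrt k\rceil$ and $\eta=2(h+2)u$. Put
$$
P=\sum_l|p_l|,\qquad Q=\sum_{0\le j<k/\ell}S_{j\ell}^2,\qquad
\beta=2\eta\bigl(\ell\sqrt{\ell Q}+(\ell+1)P\bigr).
$$
Let $B_r$ be the exact sum of the products of step $r$. Write $\varepsilon_r=\hat s_r-\hat s_{r-1}-B_r$ and $E_r=|\varepsilon_1|+\dots+|\varepsilon_r|$.

**Theorem 3 (Three sums).** For every chain kernel with $ku\le1/64$ and every input,
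$$|\hat s-S_k|\le E_R\le\beta .$$
Thus $(S_k,P,Q)$ is the witness of a 2-local system. On typical operands it has $O(L)$ bits, $\mathbb E\beta=O(uk^{3/2})$, and the expected width is $O(k)$.

*Proof.* Let $P_r$ be the sum of $|p_l|$ over step $r$. A step makes at most $h+2$ roundings, each with error at most $2u(|\hat s_{r-1}|+P_r)$. Hence
$$E_r\le(1+\eta)E_{r-1}+\eta\bigl(|S_{(r-1)h}|+P_r\bigr).$$
Since $\eta R\le6ku$, we have $(1+\eta)^R\le2$, and so
$$
E_R\le2\eta\Bigl(\sum_{r<R}|S_{rh}|+P\Bigr).\tag{1}
$$
Bound each $|S_l|$ by $|S_{j\ell}|$ at the preceding checkpoint plus the sum of the absolute products up to the next checkpoint. There are at most $\ell$ checkpoints, so Cauchy–Schwarz gives $\sum_{l<k}|S_l|\le\ell(\sqrt{\ell Q}+P)$. This proves $E_R\le\beta$.

The equations defining $S_k$ and $P$ are 1-local, and the one defining $Q$ is 2-local. On typical operands, $\mathbb EQ\le\ell k$, $P\le k$ and $U>u\sqrt k$. ∎

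The order-agnostic bound used in [1] has width $\Theta(k^{3/2})$ on the same operands. For the kernels of Theorem 1 and constant $q$, no witness of $o(k)$ bits improves on Theorem 3 by more than a constant factor.

*Remark 1 (Sumcheck).* For an $n\times k$ by $k\times n$ product, $S_k$ and $P$ are entries of $AB$ and $|A||B|$. The table of checkpoint sums need not be committed. One sumcheck reduces a claim about $Q$ to an evaluation of its multilinear extension. That evaluation is a sum over $l$ as in [3], with a public weight on each $l$. Given the checkpoint sums, the prover needs $O(n^2\sqrt k+nk)$ operations in a prime field with $\Theta(L)$-bit elements.

### B. The Served Output

A deployed kernel usually adds a bias $\theta$ and stores $\hat s+\theta$ rounded to nearest with $\pi'$ bits, where $3\le\pi'\le t$. A system *certifies the output* if each of its intervals is the preimage of one output value. It may depend arbitrarily on $\theta$.

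**Corollary 1.** Under the hypotheses of Theorem 1, let $\theta$ be uniform on $[0,2^e]$ and independent of the operands. Certifying the output on every input requires
$$\mathbb E|\sigma|=\Omega\bigl(K\min(1,K2^{\pi'-t})\bigr).$$
A 2-local system achieves $\mathbb E|\sigma|=O\bigl(L+Lk\min(1,tk2^{\pi'-t})\bigr)$.

*Proof outline.* An output just below a rounding breakpoint requires a tight upper endpoint, so Theorem 1 applies. For the upper bound, use Theorem 3 when it determines the output, and a full witness otherwise. Details are in Section S-I.D. ∎

For constant $q$, Ziv's strategy with the bound $\beta$ is therefore optimal among local systems, up to a factor $O(L^2)$ and an additive $O(L)$.

### C. Kernels with Short Exact Witnesses

**Theorem 4.** On typical operands, the following kernels have certificate systems with exact witnesses of expected length $O(L\sqrt k\log^2k)$.

1. Scalar kernels in every mode other than ties-to-even, with $\delta=1$.
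2. Fused kernels with $g=0$, with $\delta=1$.
3. All fused kernels, with $\delta=h$.

For scalar ties-to-even the same holds with $\delta=1$ and $O(L\,\mathbb ET)$ further bits, where $T$ counts the additions whose exact result lies midway between two adjacent accumulator values. Each system is sound and complete on all operands in $[-1,1]\cap2^{-H}\mathbb Z$.

*Proof outline.* Inside a binade, these kernels add an amount that does not depend on the accumulator. One equation therefore certifies a whole run of steps that cannot reach a power of two. An occupation-time estimate bounds the number of runs. Details are in Section S-I.E. ∎

For constant $q$ and a tensor core with guard bits, the cost thus falls from $\Omega(k)$ to $\tilde O(\sqrt k)$ exactly when $\delta$ reaches $h$. Removing the guard bits, or breaking ties away from zero in a scalar kernel, gives the same saving at degree one.

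## VI. Arbitrary Protocols

Outside the local model, a worst-case subcubic protocol would give a faster algorithm for formula satisfiability.

**Theorem 5.** Consider a scalar kernel on $n\times n$ matrices with $2\log_2n\le t=O(\log n)$, and fix $0<\epsilon\le1$. Suppose its output has an interactive argument with completeness $2/3$ and soundness error $1/3$, in which setup, prover and verifier together take time $O(n^{3-\epsilon})$. The prover may read any partial sum of the kernel at unit cost. Then satisfiability of Boolean formulas with $v$ variables and size $2^{o(v)}$ is decidable in randomized time $2^{(1-\epsilon/3)v+o(v)}$.

*Proof outline.* Nested uses of Lemma 2 let one accumulator evaluate a formula, so one matrix product counts satisfying assignments. If there are none, each partial sum is cheap to recompute. Details are in Section S-I.F. ∎

Formula satisfiability was proposed as a source of hardness in [15]. The recently announced refutations of the Exponential Time Hypothesis (see [16]) concern CNFs of bounded width. To our knowledge they give no such algorithm. Theorems 1–4 do not depend on this question.

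## VII. Related Work

The closest work is [1], which supplies the questions, the correctly rounded baseline and the use of Ziv's test in this setting. Per-operation proofs appear in [5], [6], and bit-exact models of tensor cores in [7], [8]. Certunda [19] and CertiSum [20] use error bounds or exactness conditions to make a fast kernel return a canonical result. Here the native result itself is certified. Verification of real computations under approximate arithmetic [21], [22] concerns a different relation. General protocols [17], [18] avoid committing to a trace, but their provers process the entire computation, which is consistent with Theorem 5.

The correlation estimate in Lemma 1 is the discrepancy method of Babai, Nisan and Szegedy [9], in the complex-valued form of [10]. The partition of the variables is due to Håstad and Goldmann [11]. Other nondeterministic multiparty bounds derived from discrepancy appear in [23], [24]. The analytic step that makes our bound one-sided is in the spirit of [25]. Inequality (1) is a form of Wilkinson's running error bound [12], and our occupation estimate is a discrete version of Tanaka's formula. We know of no earlier witness lower bound for floating-point accumulation.

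## VIII. Conclusion

For local constraint systems, the cost of native arithmetic on typical data comes from roundings that depend on low-order bits of many products: ties-to-even and the removal of guard bits. When these are frequent, witness length plus certified width is linear in the inner dimension. When they are absent, about $\sqrt k$ words certify the exact result. It remains open whether $\sqrt k$ is optimal, whether the lower bounds survive sharing witnesses across outputs, and what the true constants are at deployed sizes.

## References

[1] H. Khodaiemehr, K. Bagheri, C. Feng, "Ziv meets sumcheck: Zero-knowledge proofs of floating-point LLM inference," arXiv, Nov. 2026.

[2] R. Freivalds, "Probabilistic machines can use less running time," IFIP Congress, 1977.

[3] J. Thaler, "Time-optimal interactive proofs for circuit evaluation," CRYPTO, 2013.

[4] Peigné-Lefebvre et al., open problem OP-1, 2026, as reported in [1].

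[5] S. Garg, A. Jain, Z. Jin, Y. Zhang, "Succinct zero knowledge for floating point computations," CCS, 2022.

[6] J. Ernstberger et al., "Zero-knowledge location privacy via accurate floating-point SNARKs," IEEE S&P, 2025.

[7] F. A. Khattak, M. Mikaitis, "Accurate models of NVIDIA tensor cores," arXiv:2512.07004.

[8] E. Badash, D. Boneh, I. Komargodski, M. Srivastava, "Hawkeye: Reproducing GPU-level non-determinism," arXiv:2603.20421.

[9] L. Babai, N. Nisan, M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," J. Comput. Syst. Sci., 1992.

[10] E. Viola, A. Wigderson, "Norms, XOR lemmas, and lower bounds for polynomials and protocols," Theory of Computing, 2008.

[11] J. Håstad, M. Goldmann, "On the power of small-depth threshold circuits," Comput. Complexity, 1991.

[12] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

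[13] S. M. Rump, T. Ogita, S. Oishi, "Accurate floating-point summation part I: Faithful rounding," SIAM J. Sci. Comput., 2008.

[14] A. Ziv, "Fast evaluation of elementary mathematical functions with correctly rounded last bit," ACM Trans. Math. Softw., 1991.

[15] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams, "Simulating branching programs with edit distance and friends," STOC, 2016.

[16] MIT Hardness Group et al., "ETH is dead, long live SH," arXiv:2611.02650.

[17] S. Goldwasser, Y. T. Kalai, G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," J. ACM, 2015.

[18] R. Williams, Z. Xi, "Short non-interactive proofs for time-space computations," arXiv:2612.30022.

[19] "Certunda: Certified rounding for bit-identical LLM inference across independent implementations," arXiv:2612.12468.

[20] S. Rhyner et al., "CertiSum: Bitwise-identical MXFP4 training across platforms and parallelism layouts," arXiv:2611.21584.

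[21] A. Das, D. Gupta, A. Mondal, M. More, "Delegating computation with approximate arithmetic: Interactive proofs for wizards," arXiv:2611.11618.

[22] "Precision and query complexity in approximate verification," arXiv:2612.29891.

[23] A. A. Sherstov, "Communication lower bounds using directional derivatives," J. ACM, 2014.

[24] "An explicit and optimal separation of BPP from NP in number-on-forehead communication complexity," arXiv:2612.17397.

[25] P. Borwein, T. Erdélyi, "Littlewood-type problems on subarcs of the unit circle," Indiana Univ. Math. J., 1997.

[26] P. M. Spira, "On time-hardware complexity tradeoffs for Boolean functions," Hawaii Int. Conf. System Sciences, 1971.

[27] N. J. Higham, T. Mary, "A new approach to probabilistic rounding error analysis," SIAM J. Sci. Comput., 2019.

---

# Supplementary Material

## S-I. Proofs

### A. Proof of Proposition 1

Condition 1 of Definition 2 holds with $H=O(t)$, by symmetry and the lower bound on the density.

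Let $\nu$ denote the 2-adic valuation. Consider an unflushed binade $[2^{f-1},2^f)$ with $f\le0$. Each of its $\pi$-bit numbers has probability $\Theta(2^{f-\pi})$. If $0\le i-f\le\pi-1$, then $\Theta(2^{\pi-i+f})$ of them have valuation $i-\pi$; otherwise none does. The binade thus contributes $\Theta(2^{2f-i})$ or nothing to $\Pr[\nu(a_1)=i-\pi]$.

Summing over $f\le\min(i,0)$, and including the values $\pm1$, gives
$$\Pr[\nu(a_1)=i-\pi]=O(2^{-|i|}).$$
The term $f=\min(i,0)$ gives a matching lower bound for $-2t+2\le i\le\pi-1$. The same holds for $b_1$.

Since $U=2^{j-2\pi}$, a product is a tie exactly when its valuation is $j-2\pi-1$. Therefore
$$q=O\Bigl(\sum_i2^{-|i|-|j-1-i|}\Bigr)=O\bigl((1+|j|)2^{-|j|}\bigr).$$
Valuation $j-2\pi$ makes a product odd, and valuation $j-2\pi+1$ makes it even. For each $i$ between $0$ and $j$, the event $\nu(b_1)=i-\pi$ has probability $\Omega(2^{-|i|})$. Given any such $b_1$, each of the three classes has probability $\Omega(2^{-|j-i|})$. Summing over $i$ shows that the expectation in condition 3 is $\Omega((1+|j|)2^{-|j|})$. That expectation is at most $q$, so both claims follow. ∎

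### B. Proof of Theorem 1

Put $D=\delta+1$.

*One binade.* Let $k'$ be the largest multiple of $h$ not exceeding $k/2048$. Call the last $k'$ positions the *tail*, and let $s^\circ$ be the accumulator on entering it. Define two independent events.

- $G_1$: $s^\circ/2^e\in[\frac54,\frac74]$.
- $G_2$: the exact partial sums of the tail, taken at multiples of $\lfloor2^e/16\rfloor$, all have magnitude at most $2^e/16$.

By the Berry–Esseen theorem, the exact sum before the tail lies in $[1.4\cdot2^e,1.6\cdot2^e]$ with probability $\Omega(1)$. By Theorem 3 and Markov's inequality, it differs from $s^\circ$ by more than $2^e/10$ with probability $O(ku)$. Hence $\Pr G_1=\Omega(1)$ once $ku$ is small enough. Kolmogorov's inequality gives $\Pr G_2\ge1-256k'/4^e\ge\frac12$. Let $G=G_1\cap G_2$.

On $G$, every exact partial sum of the tail has magnitude at most $2^e/8$, because $|p_l|\le1$. A step inside $[2^e,2^{e+1})$ has error at most $2hU$, and $2kU=4ku\,2^e\le2^e/16$. By induction, the accumulator stays in $[\frac{17}{16}2^e,\frac{31}{16}2^e]$ throughout the tail. As $h<2^e/16$, every tail step takes place inside the binade. For fused kernels its alignment exponent is $e$.

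*The result on $G$.* All sums below range over the tail. For the scalar kernel, put $y_l=\lceil p_l/U-\frac12\rceil$ and $Y=\sum_l y_l$. A non-tie adds $Uy_l$. A tie adds $U(y_l+\gamma_l)$, where $\gamma_l\in\{0,1\}$ makes the new significand even. Thus
$$
\hat s=s^\circ+UY+U\sum_{\text{ties }l}\gamma_l.\tag{S1}
$$
Here $\gamma_l$ is the parity of the sum of the $y_{l'}$ after the preceding tie, up to and including $l$. For the first tie, $s^\circ/U$ is added to this sum.

For the fused kernel, let $y_l$ be $2^gp_l/U$ truncated toward zero to an integer, and again put $Y=\sum_l y_l$. The accumulator is positive, so
$$
\hat s=s^\circ+2^{-g}UY-2^{-g}U\sum_{\text{steps}}\Bigl(\bigl(\textstyle\sum_{l\in\text{step}}y_l\bigr)\bmod2^g\Bigr).\tag{S2}
$$

*Coins.* Let $(X_0,X_1)$ be the classes (even, odd) for the scalar kernel and (odd, tie) for the fused kernel. Generate a *coin* as follows.

1. Draw $b_l$ from its law reweighted by $\min_X\Pr[p_l\in X\mid b_l]$.
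2. For $i=0,1$, draw $a_l^i$ from the law of $a_l$ given $b_l$ and $p_l\in X_i$.
3. Choose between $a_l^0$ and $a_l^1$ with a fair bit.

By condition 3 of Definition 2, the law of $(a_l,b_l)$ dominates $2\kappa q$ times the law of a coin. We may therefore generate each tail position independently, as a coin with probability $2\kappa q$ and from a residual law otherwise.

*Gadgets.* In the scalar case no coin is a tie. List the coins and ties of the tail in order, and cut the list into consecutive groups of $D+1$. A group is a *gadget* if it consists of $D$ coins followed by a tie. Given the length of the list, each complete group is a gadget independently with probability $(2\kappa)^D/(1+2\kappa)^{D+1}$.

In the fused case, a tail step is a gadget if its first $D\le h$ positions are coins, and these are the coins of the gadget. This has probability $(2\kappa q)^D$, independently across steps.

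In both cases Chernoff bounds give an integer $m=\Omega(K)$ such that there are at least $m$ gadgets, except with probability $\exp(-\Omega(K))$. The positions of the gadgets do not depend on the fair bits. Condition on everything except the fair bits of the first $m$ gadgets, and assume that $G_1$ holds. The remaining randomness is a uniform $x\in\{0,1\}^{Dm}$. The vector $b$ is fixed, and each bit controls one activation. So each $V_{b,\sigma}$ restricts to a $\delta$-local subset of the cube.

In (S1), the parity of $y_l$ at a coin equals its bit. The free bits of a gadget therefore affect only the $\gamma_l$ of its closing tie, which is their parity or its complement. In (S2), a coin has $y_l\equiv0$ or $2^{g-1}\pmod{2^g}$ according to its bit. The residue of a gadget step therefore takes two values, $2^{g-1}$ apart, according to the parity of its free bits. At all points of the cube that satisfy $G_2$, we obtain
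$$
\hat s=\text{const}+\text{const}\cdot Y+U'N(x),\qquad U'\in\{U,U/2\},\tag{S3}
$$
where $N=\sum_{j\le m}f_j(x_j)$ and each $f_j$ is parity or its complement.

*Counting.* The *summary* of $x$ consists of $Y$ and the $O(\sqrt k)$ partial sums that define $G_2$. It takes at most $2^{O(L\sqrt k)}$ values. Fixing it is a 1-local condition that determines whether $G_2$ holds.

Fix a witness $\sigma$ and a summary consistent with $G_2$. Let $V$ be the set of cube points that have this summary and on which $\sigma$ is accepted, and suppose it is non-empty. It is $\delta$-local, and by (S3), $\hat s=\text{const}+U'N$ on $V$. Soundness gives $\max_V\hat s\le\sup I_{b,\sigma}$. Hence any $x\in V$ with $\sup I_{b,\sigma}\le\hat s(x)+wU$ satisfies $N(x)\ge\max_VN-2w$. By Lemma 1, such points have measure at most $4^w\exp(-m/2^{2D+1})$.

A union bound over the summaries and the witnesses of length at most $w$ gives
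$$
2^{3w+1+O(L\sqrt k)}\exp(-m/2^{2D+1}).
$$
For $w=cK$, with $c$ small and $C$ large, this is $\exp(-\Omega(K))$. Averaging over the conditioning proves the first claim. It follows that, with probability at least $c-\exp(-cK)\ge c/2$, every accepted witness has length or width above $cK$. This proves the second claim. ∎

### C. Proof of Theorem 2

*Sites.* Put $D=\delta+1$ and $Z=4(D+1)$. We may assume $n\ge Z$. While at least $Z$ leaves are unused, choose a lowest node $v$ with at least $Z$ unused leaves below it. These leaves number fewer than $2Z$. Declare them a *site* rooted at $v$, and mark them used. The number $m$ of sites satisfies $n/(2Z)-\frac12<m\le n/Z$.

The leaves of a site induce a binary tree with root $v$, after nodes with one child are suppressed. In this tree, let $v'$ be the child of $v$ with more leaves. The larger child of $v'$ has at least $Z/4=D+1$ leaves.

Choose a power of two $\Lambda\in[2D,4D)$, and take $M,\tau$ from Lemma 2. Using one product per leaf, place:

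- the values $2x_1,\dots,2x_D$ and $\tau+1-2D$ below the larger child of $v'$, where the $x_i$ are fresh bits;
- the value $M$ below the other child of $v'$;
- the value $-M$ below the other child of $v$.

All other products are zero. The first $D+1$ values have a sum $X$ with $0<|X-\tau|<\Lambda$, and $X>\tau$ exactly when all $D$ bits equal one.

*Evaluation.* Below any node, at most one site rooted strictly above that node has leaves. Indeed, the first such site to be chosen takes every unused leaf there.

By induction from the leaves, the value of a node consists of two parts. The first is $\Lambda$ times the sum of the ANDs of the sites rooted at or below it. The second is the sum of the entries below it that belong to the one unfinished site, with $X$ replaced by $\Lambda x_1\cdots x_D$ from $v'$ upward.

At the nodes $v'$, the induction step is Lemma 2, which applies because $m\le n/12\le2^{t-2}-2$. Every other addition is exact. Its result is either an integer of magnitude at most $(m+2)\Lambda<3n\le2^t$, or a multiple of $\Lambda$ of magnitude at most $M+m\Lambda\le2^t\Lambda$. Hence $\hat s=\Lambda N$, where $N$ is the sum of the $m$ ANDs.

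*Counting.* An exact witness is accepted on a $\delta$-local subset of the cube on which $N$ is constant. By Lemma 1, this set has measure at most $\exp(-m/2^{2D+1})$. If witnesses of length at most $W$ cover the cube, then $W+1\ge m/2^{2D+1}$. Substituting the lower bound on $m$ finishes the proof. ∎

### D. Proof of Corollary 1

*Lower bound.* Put $w=cK$ and fix an input in $G$. Then $\hat s+\theta$ is uniform on an interval of length $2^e$ inside $[2^e,2^{e+2})$. Consecutive breakpoints of the output rounding are between $2^{e+1-\pi'}$ and $2^{e+2-\pi'}$ apart there, so the interval contains at least $2^{\pi'-3}$ complete gaps. Hence $\hat s+\theta$ lies less than $wU$ below a breakpoint with probability at least $\frac14\min(1,w2^{\pi'-t})$.

In that event, every accepted witness has $\sup I_{b,\sigma}\le\hat s+wU$. Apply Theorem 1 for each fixed $\theta$. All accepted witnesses are then longer than $w$ with probability at least
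$$\tfrac c4\min(1,w2^{\pi'-t})-\exp(-cK).$$
Since $K\ge Ct$, the second term is at most half of the first.

*Upper bound.* Use the witness of Theorem 3 if the output rounding is constant on $[S_k+\theta-\beta,\,S_k+\theta+\beta]$. Otherwise list all activations, which takes $O(kL)$ bits.

Fix the operands and put $\beta'=\max(\beta,u)$. The number $S_k+\theta$ is uniform on an interval of length $2^e$. The points of magnitude at most $2^{\pi'+1}\beta'$ have measure $O(2^{\pi'}\beta')$. The rest of the interval meets $O(t)$ binades. In each of them, the points within $\beta'$ of a breakpoint have measure $O(2^{\pi'}\beta')$. Averaging over the operands, the test fails with probability $O(t2^{\pi'}\mathbb E\beta'/\sqrt k)=O(tk2^{\pi'-t})$. ∎

### E. Proof of Theorem 4

On operands in $[-1,1]$, inequality (1) gives $|\hat s_r|\le2k$. Hence $|\varepsilon_r|\le3\eta k\le h$, and a step moves the accumulator by at most $2h$. Let $d(s)$ be the distance from $s$ to $\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$.

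*Runs.* A *run* from the state $s$ is a non-empty sequence of at most $d(s)/(4h)$ steps. During a run, all states and unrounded sums are within $d(s)/2$ of $s$. They share the sign and binade of $s$, and the accumulator determines the alignment exponent. Let $U_s$ be the ulp of this binade.

- In cases 1 and 2, each product contributes a multiple of $U_s$ that depends only on that product, on $U_s$ and on the sign of $s$.
- In case 3, the same is true of each block of $h$ products.
- For ties-to-even, it is true of each product, provided that no $p_l/U_s$ lies in $\mathbb Z+\frac12$. This proviso is a 1-local condition, and we impose it on runs.

Given the starting state, the final state of a run is therefore certified by equations of the stated locality.

*The witness.* Cut the computation greedily. If no run can start at the current state, take a single step. Otherwise take the longest possible run. For each piece, record its length and final state. For a single step, also record its activations, which 1-local equations compare with the true ones. The bounds on run lengths and the results of single steps are conditions on $(b,\sigma)$ alone. Induction over the pieces gives soundness, and each piece takes $O(L)$ bits.

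Give the step leaving $\hat s_r$ the weight $1/(1+d(\hat s_r))$. A run of the full length $\lfloor d(s)/(4h)\rfloor$ has weight at least $1/(16h)$, and so does a single step with $d(s)<4h$. All other pieces are caused by the end of the input or by a tie. There is at most one in cases 1–3, and there are at most $2T+1$ for ties-to-even. It remains to prove
$$
\mathbb E\sum_{r<R}\frac1{1+d(\hat s_r)}=O(\sqrt k\log^2k).\tag{S4}
$$

*Occupation time.* Fix a point $z$ and $\lambda\ge1$, and put $\lambda'=2\lambda+h$. Let $\psi$ be a convex function whose derivative at $s$ is $s-z$ clipped to $[-\lambda',\lambda']$. Since $|B_r|\le h$,
$$
\psi(\hat s_r)\ge\psi(\hat s_{r-1})+\psi'(\hat s_{r-1})B_r+\tfrac12B_r^2\,\bigl[|\hat s_{r-1}-z|\le2\lambda\bigr]-\lambda'|\varepsilon_r|.
$$
The block sum $B_r$ is independent of $\hat s_{r-1}$, with mean zero and variance at least $\kappa$. Sum over $r$, take expectations, and use that $\psi$ is $\lambda'$-Lipschitz. By Theorem 3,
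$$
\tfrac\kappa2\,\mathbb E\,\#\{r<R:|\hat s_r-z|\le2\lambda\}\le\lambda'\bigl(\mathbb E|S_k|+2\,\mathbb EE_R\bigr)=O(\lambda\sqrt k).
$$

If $d(\hat s_r)\le\lambda$, then $\hat s_r$ is within $2\lambda$ of $0$ or of some $\pm2^j$ with $1\le2^j\le4k$. The expected number of such $r$ is therefore $O(\lambda\sqrt k\log k)$. Summing with weights $2/\lambda$ over the powers of two $\lambda\in[1,4k]$ gives (S4). ∎

### F. Proof of Theorem 5

By Spira's theorem [26], we may assume that the formula has depth $d=o(v)$, with binary AND and OR gates and literals at the leaves.

*Programs.* For a subformula $F$ and a power of two $\Lambda$, we define a list of addends that takes an accumulator $s\in\Lambda\mathbb Z$ to $s+\Lambda F$. For a literal, it is the single addend $\Lambda F$. For a gate, take $M,\tau$ from Lemma 2 and proceed as follows.

1. Run the programs of both children at scale $\Lambda/4$.
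2. Add $\tau-\Lambda/8$ for OR, or $\tau-3\Lambda/8$ for AND.
3. Add $M$, and then add $-M$.

After step 2 the accumulator is $s+x$, where $0<|x-\tau|<\Lambda$, and $x>\tau$ exactly when $F=1$. By Lemma 2, step 3 leaves $s+\Lambda F$.

We run the whole formula at scale $1$, starting from an integer in $[0,n]$. Its program has at most $2^{d+2}$ addends. All states that do not contain an $M$ are multiples of $4^{-d}/8$ of magnitude at most $n+3$. With $n$ as chosen below, $t\ge2\log_2n\ge\log_2n+2d+6$ for large $v$. So these states are representable, and the range condition of Lemma 2 holds at every scale.

*The matrices.* Split the variables into three nearly equal parts, and put $n=2^{\lceil v/3\rceil+d+2}$. Label the rows by the assignments to the first part and the columns by the assignments to the second, with repetitions. Along the inner index, concatenate one program for each assignment to the third part, and pad with zeros.

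Each addend depends on the row alone or on the column alone, so it has the form $A_{il}B_{lj}$. Each output counts the satisfying extensions of its row and column. The native product is therefore zero exactly when the formula is unsatisfiable.

*The algorithm.* Run the setup, prover and verifier on the claim that the product is zero, rejecting if they exceed their time bound. Answer each query for a partial sum by running the program that contains it from the state $0$. This takes time $2^{o(v)}$ per query.

If the formula is unsatisfiable, these answers are correct, and the verifier accepts with probability at least $2/3$. Otherwise the claim is false, and the simulated prover is a cheating prover that runs in time polynomial in $n$. The verifier then accepts with probability at most $1/3$. The total time is $(n^2+n^{3-\epsilon})2^{o(v)}=2^{(1-\epsilon/3)v+o(v)}$. ∎
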